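# Control Updates Versus Communication Rate in Optimal Output Consensus: An Exact Trade-off for Agents with Real Slow Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-rate design of Tang, Liu, Li and Zhu, a generator estimates the optimal point with error $O(e^{-\tilde\gamma t})$. Each agent follows it with error $O(e^{-\gamma t})$, $\gamma<\tilde\gamma$, using $O(T)$ control updates up to time $T$. We ask how far this count can be reduced when the controller relies only on the generator's error bound. For every exactly known, minimal, single-input single-output linear agent with no zero at the origin, the optimal order is $\ln T$. If the poles with real part at least $-\gamma$ are real, the optimal constant is $1/\ln\theta$, where
$$\int_0^\gamma\theta^{\lceil d(a)/\sigma\rceil}\,da=\tilde\gamma .$$
Here $d(a)-1$ counts the poles with real part above $-a$, with $\sigma=2$ for freely timed updates and $\sigma=1$ for updates on a clock grid. With free timing, the formula also holds for up to three such poles, real or not, and it can fail for four. The lower bound holds for almost every optimal point. It also applies to any deterministic controller that receives $\tilde\gamma/\ln2$ bits per unit time.

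## I. Introduction

Optimal output consensus asks a group of dynamic agents to agree on the minimizer of the sum of their costs. A digital solution uses two resources: broadcasts and control updates. Event-triggered broadcasts have been developed for single integrators [2] and for heterogeneous linear agents [3]; see [4] for a survey of event-triggered consensus.

Tang, Liu, Li and Zhu [1] trigger both actions. Their upper layer estimates the minimizer at a rate $\tilde\gamma$, and their lower layer tracks the estimate at a smaller rate $\gamma$. Discrete communication and discrete actuation are combined for ordinary consensus in [5]. These works exclude Zeno behavior or bound the inter-event times from below. Such a bound allows $O(T)$ updates in $[0,T]$ and does not say how many are needed.

Related limits are known for other problems. Data-rate theorems give the bit rate needed for exponential stabilization [6], without charging for actuation. Minimum attention control penalizes changes of the input [7], and event-based sampling can outperform periodic sampling under noise [8]. To our knowledge, the number of updates needed to reach a point that is revealed at a given rate has not been determined.

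We treat this question as a moment problem that must be solved online. Cancelling modes by a few steps is the idea of posicast control and input shaping [9], [10]. Counting zeros by Rolle's theorem, and counting a free node twice as in Gaussian quadrature, are classical [11]. Our work lies in sharp estimates for nodes that are far apart, and in matching them to the arrival of information.

There are two contributions.

- For every agent admitted in [1], we keep the generator and the rate $\gamma$ and reduce the $O(T)$ updates to $O(\ln T)$, with an explicit constant.
- We show that this order is optimal among controllers that use only the generator's error bound. The constant is also optimal if the poles with real part at least $-\gamma$ are real, or if timing is free and there are at most three of them.

Section II states the problem and Section III gives the results. Examples and conclusions follow in Sections IV and V. The lemmas are proved in the Appendix.

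*Notations:* $x^+=\max\{x,0\}$ and $\partial=d/dt$. The operator $\mathrm{col}$ stacks vectors. Poles are counted with multiplicity. "Measure" means Lebesgue outer measure, so no measurability is assumed.

## II. Problem Statement

Let $y^*\in\mathbb R$ minimize the sum of the agents' costs. The generator of [1] does not depend on the plant states, so we can study one agent at a time:
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R. \tag{1}$$
We make the same assumption on the agent as [1].

**Assumption 1.** The triple $(C,A,B)$ is minimal and has no transmission zero at the origin.

There are then unique $X,U$ with $AX+BU=0$ and $CX=1$.

A *reference* for $y^*$ is a Lipschitz signal $z$ such that, for some $M$ and almost every $t$,
$$|z(t)-y^*|+|\dot z(t)|\le Me^{-\tilde\gamma t}. \tag{2}$$
The proofs of Lemma 2 and Theorem 1 in [1] derive this bound for the generator with threshold $\tilde c_1e^{-\tilde\gamma t}$. It is the only property of the generator that their lower layer uses.

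Inputs are right-continuous and piecewise constant. An *update* is a jump of the input, and $N_u(T)<\infty$ is the number of updates in $(0,T]$. We consider two kinds of timing.

- *Free timing* ($\sigma=2$): updates may occur at any instant, as in [1].
- *Grid timing* ($\sigma=1$): updates may be chosen adaptively, but must lie in $h\mathbb Z$ for a fixed $h>0$.

A *tracking controller* is a deterministic causal map from $x(0)$ and $z$ to $u$. It may use the model, both rates and a clock, but it does not know $M$. It has *rate* $\gamma$ if $y(t)-y^*=O(e^{-\gamma t})$ for all initial states and references. Its *update density* is the supremum, over initial states and references, of
$$\limsup_{T\to\infty}N_u(T)/\ln T .$$
We seek the infimum $\nu_\sigma$ of this density over all controllers of rate $\gamma$.

The lower bound holds in a wider setting. Consider a family of runs of (1) with a common initial state, one run for each $y^*$ in an interval. The family has *information rate at most* $\tilde\gamma$ if its inputs have at most $e^{\tilde\gamma s+o(s)}$ distinct restrictions to $[0,s]$, as $s\to\infty$ through the integers.

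Call a pole $\lambda$ of (1) *slow* if $\operatorname{Re}\lambda\ge-\gamma$. The next assumption is needed only for the exact constant.

**Assumption 2.** Either all slow poles are real, or $\sigma=2$ and there are at most three slow poles.

## III. Main Result

For $a>0$, let $d(a)$ be one plus the number of poles with $\operatorname{Re}\lambda>-a$. Define $d_{\mathbb R}(a)$ in the same way, counting only real poles. Put
$$\Psi_\sigma(\theta)=\int_0^\gamma\theta^{\lceil d(a)/\sigma\rceil}\,da. \tag{3}$$
This polynomial increases from $\gamma$ to $\infty$ on $[1,\infty)$. For $\gamma<\tilde\gamma$, the equation $\Psi_\sigma(\theta)=\tilde\gamma$ therefore has a unique solution $\theta_\sigma>1$.

**Theorem 1.** Suppose Assumption 1 holds, $0<\gamma<\tilde\gamma$ and $\sigma\in\{1,2\}$.

a) For every $\theta\in(1,\theta_\sigma)$, there is a tracking controller such that, for all initial states and references,
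$$\|x(t)-Xy^*\|+|u(t)-Uy^*|=O(e^{-\gamma t}),\qquad N_u(T)\le\frac{\ln T}{\ln\theta}+O(1).$$
Its inter-update times have a positive lower bound independent of $x(0)$ and $z$. If $\sigma=1$ and some slow pole is nonreal, we require $h$ to be sufficiently small.

b) Suppose Assumption 2 also holds. In any family of runs with information rate at most $\tilde\gamma$, almost every $y^*$ whose run has $y(t)-y^*=O(e^{-\gamma t})$ satisfies
$$\liminf_{T\to\infty}\frac{N_u(T)}{\ln T}\ge\frac1{\ln\theta_\sigma}.$$
Without Assumption 2, the same holds with $d_{\mathbb R}$ in place of $d$ in (3).

c) Under Assumption 2, $\nu_\sigma=1/\ln\theta_\sigma$.

To prove the theorem, we add the held input to the state. Set
$$\xi=\mathrm{col}(x,u),\qquad \zeta_0=\mathrm{col}(X,U),\qquad \zeta=\xi-y^*\zeta_0,$$
$$F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=[\,C\ \ 0\,].$$
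Then $y-y^*=c\zeta$, and
$$\dot\zeta=F\zeta\ \text{ between updates},\qquad \zeta(t_i)=\zeta(t_i^-)+b\Delta_i, \tag{4}$$
where $\Delta_i$ is the jump of $u$ at $t_i$. By Assumption 1 and the PBH test, $(c,F,b)$ is minimal and $\zeta_0$ spans $\ker F$.

Let $\chi$ be the characteristic polynomial of $A$. We have $F\chi(F)=0$, and $\chi(F)b\ne0$ by controllability. Hence $\zeta_0=\kappa\chi(F)b$ for some $\kappa\ne0$, and every row vector $\ell$ satisfies
$$\ell\zeta_0=\kappa\,\chi(-\partial)\psi,\qquad\text{where }\psi(t)=\ell e^{-Ft}b. \tag{5}$$

The first lemma limits the setpoint error that a few updates can remove.

**Lemma 1.** Let $\zeta$ obey (4) on $[s,\infty)$, $s\ge0$, with $\zeta(s)=\delta\zeta_0$ and $|c\zeta(t)|\le Ke^{-\gamma t}$. Put $m=d_{\mathbb R}(\gamma)-1$. Suppose $s\le\tau_1\le\dots\le\tau_{m+1}$, and every jump time in $(s,\tau_{m+1})$ is among $\tau_1,\dots,\tau_m$. Then
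$$|\delta|=O\Big(K(1+\tau_{m+1})^m\exp\Big(-\int_0^\gamma\tau_{d_{\mathbb R}(a)}\,da\Big)\Big).$$

The second lemma handles an oscillatory pair. In both lemmas, the implied constants depend only on the agent and $\gamma$.

**Lemma 2.** Let $\lambda$ be a nonreal pole with $a_*=(-\operatorname{Re}\lambda)^+<\gamma$. Fix $x(0)$, the input on $[0,s]$, and integers $1\le s\le n_1\le n_2$. Consider the values $y^*$ for which some continuation of the input has both of these properties:

- $|y(t)-y^*|\le Ke^{-\gamma t}$ for all $t$.
- For some $t_1\le t_2$ with $\lfloor t_i\rfloor=n_i$, there is no update in $(s,t_2)$ except possibly at $t_1$.

These values form a set of measure $O\big(Kn_2^{\,n}e^{-a_*n_1-(\gamma-a_*)n_2}\big)$.

For the third lemma, let $\Pi$ be the spectral projector of $F$ for the eigenvalues with real part above $-\gamma$. Put $\phi(t)=e^{-Ft}\Pi b$.

**Lemma 3.** Let $\theta>1$, $\beta>0$ and $p=\lceil d(\gamma)/\sigma\rceil$, and let $h$ be as in Theorem 1a). For every large $L$, there are times $T_k=L\theta^k+O(1)$, $k\ge0$, lying in $h\mathbb Z$ if $\sigma=1$, with the following property. If $k\ge1$ and $|t_i-T_i|\le e^{-\beta T_i}$ for $k\le i<k+p$, then
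$$\sum_{i=k}^{k+p-1}\sum_{l=0}^{\sigma-1}\alpha_{il}\,\phi^{(l)}(t_i)=\zeta_0 \tag{6}$$
has a real solution, smooth in the $t_i$, with
$$|\alpha_{il}|\le T_k^{O(1)}\exp\big(\Psi_\sigma(\theta)T_{k-1}-\gamma T_i\big). \tag{7}$$
The implied constants do not depend on $k$ or $L$.

*Proof of Theorem 1.* We first construct the controller and then prove the lower bound.

**Item a).** A small increase of $\gamma$ preserves both the set of slow poles and the inequality $\Psi_\sigma(\theta)<\tilde\gamma$. We may therefore assume that no pole has real part $-\gamma$.

*Step 1: a convergence criterion.* A *plan* is a list of past and future updates $(t_i,\Delta_i)$. It *aims at* $r$ if
$$\Pi\xi(0)+\sum_i\Delta_i\phi(t_i)=r\zeta_0. \tag{8}$$
Suppose the executed plan aims at $y^*$, its times are separated by a positive constant, and $\Delta_i=O(e^{-\gamma t_i})$. By (4) and (8),
$$\zeta(t)=e^{Ft}(I-\Pi)\xi(0)+\sum_{t_i\le t}\Delta_ie^{F(t-t_i)}(I-\Pi)b-\sum_{t_i>t}\Delta_ie^{F(t-t_i)}\Pi b.$$
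For some $g>0$ and all $t\ge0$,
$$\|e^{-Ft}\Pi\|=O(e^{(\gamma-g)t}),\qquad \|e^{Ft}(I-\Pi)\|=O(e^{-(\gamma+g)t}).$$
Update $i$ thus contributes $O(e^{-\gamma t-g|t-t_i|})$ to $\zeta(t)$. Summing gives $\zeta(t)=O(e^{-\gamma t})$.

*Step 2: the controller.* Choose $\hat\gamma\in(\Psi_\sigma(\theta),\tilde\gamma)$ and $\beta>0$ with $\beta\theta^p<\hat\gamma-\Psi_\sigma(\theta)$. Take the times $T_k$ from Lemma 3. For large $L$, (7) gives
$$|\alpha_{il}|\,e^{-\hat\gamma T_{k-1}}\le\frac{e^{-(\gamma+\beta)T_i}}{4p},\qquad k\le i<k+p. \tag{9}$$

Choose a finite set $\mathcal O\subset[0,\infty)$ such that the vectors $\phi(o)$, $o\in\mathcal O$, span the range of $\Pi$. Fix $t_*>2+\max\mathcal O$. If $\sigma=1$, take both $\mathcal O$ and $t_*$ on the grid. Such a set exists because a nonzero function $\ell\phi$ has boundedly many zeros in $[0,1]$, and boundedly many in $\mathbb R$ when the slow poles are real.

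Start with $u(0)=0$ and the plan $t_i=T_i$, $\Delta_i=e^{-\gamma T_i}$ for $i\ge1$. At time $S_k=T_k-t_*$, $k\ge1$, read $r_k=z(S_k)$. Revise the future part of the plan so that it aims at $r_k$, in one of two ways.

- If $k=1$ or $|r_k-r_{k-1}|>e^{-\hat\gamma T_{k-1}}$, insert a *burst* of extra updates at the times $S_k+\mathcal O$. The vectors $\phi(S_k+o)$ span the range of $\Pi$, so suitable jumps give (8) with $r=r_k$.
- Otherwise, change updates $k,\dots,k+p-1$ by integrating
$$\frac{d\Delta_i}{dr}=\alpha_{i0},\qquad \frac{dt_i}{dr}=\frac{\alpha_{i1}}{\Delta_i} \tag{10}$$
from $r=r_{k-1}$ to $r=r_k$. Here $\alpha$ solves (6) at the current times, and $\alpha_{i1}=0$ if $\sigma=1$. By (6), this flow preserves (8).

We check that (10) stays in the region
$$|\Delta_ie^{\gamma T_i}-1|\le\tfrac12,\qquad |t_i-T_i|\le e^{-\beta T_i}. \tag{11}$$
Inside this region, (9) shows that one revision changes $\Delta_ie^{\gamma T_i}$ by at most $1/(4p)$ and $t_i$ by at most $e^{-\beta T_i}/(2p)$. Each update is revised at most $p$ times, so at most half of each margin is used. Hence (10) is solvable over the whole interval and (11) persists.

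For large $L$, we have $t_{k-1}+1<S_k$, and each burst ends at least one time unit before $t_k$. The controller is therefore causal, and its updates are uniformly separated.

*Step 3: convergence and count.* By (2), $r_k-r_{k-1}=O(e^{-\tilde\gamma T_{k-1}})$, so there are only finitely many bursts. This gives the bound on $N_u(T)$.

The plan after revision $k$ agrees with the executed plan through time $t_k$. By (11), the remaining terms of (8) have total size $O(e^{-gT_k})$ in both plans. Since $r_k\to y^*$, the executed plan aims at $y^*$, and Step 1 applies.

**Item b).** We treat two choices of an exponent $j(a)$ together.

1. For any agent, take $j(a)=\lceil d_{\mathbb R}(a)/\sigma\rceil$.
2. If $\sigma=2$ and there is a pole as in Lemma 2, take $j(a)=1$ for $a\le a_*$ and $j(a)=2$ for $a>a_*$.

Under Assumption 2, one of these equals $\lceil d(a)/\sigma\rceil$ on $(0,\gamma]$. Indeed, if $d\neq d_{\mathbb R}$ there, the slow poles are one conjugate pair and at most one real pole. Then $d\le2$ for $a\le a_*$, and $d\in\{3,4\}$ for $a>a_*$. The first choice also gives the statement without Assumption 2.

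Put $p=j(\gamma)$, and let $w>0$ be the length of the interval in $(0,\gamma]$ on which $j=p$. Fix $\varepsilon>0$, a positive integer $K$, and $\Lambda>(\tilde\gamma+\varepsilon)/w$. Let $E_K$ be the set of $y^*$ whose run satisfies $|y(t)-y^*|\le Ke^{-\gamma t}$ for all $t$.

*Step 1: few runs can postpone their updates.* For an integer $s$, let $t_1\le\dots\le t_p$ be the first $p$ update times after $s$. Replace any that are missing or exceed $\Lambda s$ by $\Lambda s$. Call $y^*\in E_K$ *late at* $s$ if
$$\int_0^\gamma t_{j(a)}\,da>(\tilde\gamma+\varepsilon)s.$$

The *type* of a run consists of its input on $[0,s]$, together with $(t_i)_i$ if $\sigma=1$ or $(\lfloor t_i\rfloor)_i$ if $\sigma=2$. There are at most $e^{\tilde\gamma s+o(s)}$ types. We claim that the late points of one type have measure at most
$$e^{-(\tilde\gamma+\varepsilon)s+O(\ln s)}. \tag{12}$$
For the second choice of $j$, this follows from Lemma 2.

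For the first choice, take two late points of the same type, with times $t_i$ and $t_i'$. The difference of their error states obeys (4), and its output is bounded by $2Ke^{-\gamma t}$. At time $s$ it equals $\delta\zeta_0$, where $|\delta|$ is the distance between the two points.

If $\sigma=1$, put $\tau_i=t_i=t_i'$. If $\sigma=2$, merge the two lists in increasing order and cap all entries at $\min\{t_p,t_p'\}$. The resulting $\tau_i$ satisfy $\lfloor\tau_i\rfloor=\lfloor t_{\lceil i/2\rceil}\rfloor$.

In both cases, the first $d_{\mathbb R}(\gamma)$ entries satisfy the hypothesis of Lemma 1, and $\tau_{d_{\mathbb R}(a)}\ge t_{j(a)}-1$. The lemma bounds $|\delta|$ by (12), which proves the claim.

*Step 2: a recursion for the update times.* Summing over types, the points late at $s$ have measure at most $e^{-\varepsilon s+o(s)}$. By the Borel–Cantelli lemma, almost every $y^*\in E_K$ is late only finitely often.

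Fix such a point. By the choice of $\Lambda$, we have $t_p<\Lambda s$ for all large $s$. Its run thus has infinitely many updates, whose times we now denote by $T_1<T_2<\cdots$. Taking $s=\lceil T_k\rceil$ gives $t_i\ge T_{k+i}$. Hence, for some $k_0$,
$$\int_0^\gamma\frac{T_{k+j(a)}}{T_k}\,da\le\tilde\gamma+2\varepsilon,\qquad k\ge k_0. \tag{13}$$

*Step 3: geometric spacing is extremal.* For $1\le j\le p$ and large $l$, telescoping gives
$$\prod_{k=k_0}^{l-1}\frac{T_{k+j}}{T_k}\ge\Big(\frac{T_l}{T_{k_0+p}}\Big)^j.$$
Average (13) over $k_0\le k<l$ and apply the arithmetic–geometric mean inequality. With $\vartheta_l=(T_l/T_{k_0+p})^{1/(l-k_0)}$, we obtain
$$\int_0^\gamma\vartheta_l^{\,j(a)}\,da\le\tilde\gamma+2\varepsilon.$$
Take all integers $K$ and a sequence $\varepsilon\downarrow0$. For almost every $y^*\in\bigcup_KE_K$, it follows that $\limsup_lT_l^{1/l}\le\theta$, where $\int_0^\gamma\theta^{j(a)}da=\tilde\gamma$. Since $T<T_{N_u(T)+1}$, item b) follows.

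**Item c).** For $y^*\in[0,1)$ and each integer $k\ge0$, let $z(k)$ be $y^*$ truncated to $\lceil\tilde\gamma k/\ln2\rceil$ binary digits. Interpolate linearly. These signals satisfy (2) and have at most $2e^{\tilde\gamma s}$ restrictions to $[0,s]$. Any tracking controller therefore produces a family with information rate at most $\tilde\gamma$. Item b) gives $\nu_\sigma\ge1/\ln\theta_\sigma$, and item a) gives the reverse inequality. ∎

**Remark 1.** Assumption 2 cannot be dropped. Consider the transfer function $1/((s^2+1)(s^2+9))$. Here $d\equiv5$, so the formula would give $\nu_2=3/\ln(\tilde\gamma/\gamma)$. However, $\phi(t)+\phi(t+\pi)$ is a fixed nonzero multiple of $\zeta_0$. After an initial burst, two equal jumps at $T_k=L\theta^k$ and $T_k+\pi$ make the plan aim at $z(T_k)$, as in [9]. For $1<\theta<\tilde\gamma/\gamma$, these jumps are $O(e^{-\gamma T_k})$. Step 1 of item a) then gives $\nu_2\le2/\ln(\tilde\gamma/\gamma)$.

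**Remark 2.** For $\sigma=1$, our update times are fixed in advance, apart from finitely many bursts. With real slow poles, adaptive triggering on a grid thus gains nothing in density over this timetable, however fine the grid is. Free timing can halve the density, as it does for a single integrator.

**Remark 3.** The construction assumes an exact model and no disturbances, and for $\sigma=2$ it needs exponentially accurate timing. We make no claim about robustness or transients. Item c) does not cover controllers that exploit the internal structure of a particular generator to extract more than (2).

Item b) does not assume a two-layer design, so it also yields a data-rate theorem. Fix the agent's cost and initial state, and let the other costs vary in a family indexed by $y^*\in[0,1)$. Suppose the agent is deterministic and that its received record up to time $t$, including timing, takes at most $2^{Rt+o(t)}$ values.

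**Corollary 1.** Suppose Assumptions 1 and 2 hold, and let $0<\nu<\infty$. If $y(t)-y^*=O(e^{-\gamma t})$ and $\liminf N_u(T)/\ln T\le\nu$ for a set of $y^*$ of positive measure, then
$$R\ln2\ \ge\ \int_0^\gamma\exp\Big(\frac{\lceil d(a)/\sigma\rceil}{\nu}\Big)\,da. \tag{14}$$
Conversely, strict inequality in (14) is sufficient when the link carries the binary digits of $y^*$ at rate $R$.

*Proof.* If (14) fails, choose $\tilde\gamma$ strictly between $\max\{\gamma,R\ln2\}$ and the right-hand side. Then $1/\ln\theta_\sigma>\nu$, contradicting item b). For the converse, interpolate the received truncations with a fixed delay, and apply item a) with $\tilde\gamma=R\ln2$ and $\theta=e^{1/\nu}$. ∎

## IV. Examples

The values below come from Theorem 1, not from simulation.

The example in [1] has $\tilde\gamma=0.1$. We take $\gamma=0.05$, since the value $0.5$ used there is outside the range $\gamma<\tilde\gamma$. The table gives $\nu_\sigma\ln2$, the optimal number of updates per doubling of the elapsed time.

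| Agent of [1] | Poles | Free timing | Grid timing |
|---|---|---|---|
| 1 | $1$ | 1 | 2 |
| 2 | $\pm\mathrm i$ | 2 | not determined here |
| 4 | $0,\,0$ | 2 | 3 |

We omit agent 3. As printed, its output is the derivative of its first state, so it has a zero at the origin.

For a chain of $n$ integrators,
$$\nu_1=\frac{n+1}{\ln(\tilde\gamma/\gamma)},\qquad \nu_2=\frac{\lceil(n+1)/2\rceil}{\ln(\tilde\gamma/\gamma)}.$$
The same values hold for any agent whose $n$ poles are real and nonnegative, however unstable they are.

Stable slow poles enter through their decay rates. For poles $-1$ and $-2$ with $\gamma=3$, we have $\Psi_1=\theta+\theta^2+\theta^3$ and $\Psi_2=2\theta+\theta^2$. With $\tilde\gamma=14$, this gives $\theta_1=2$ and $\theta_2=\sqrt{15}-1$.

## V. Conclusion

The $O(T)$ control updates of [1] can be reduced to order $\ln T$ without changing the broadcasts or the guaranteed convergence rate. No controller that uses only the generator's error bound has a smaller order. Under Assumption 2, the optimal constant is given by one equation in the two rates and the poles. The exact constant for general oscillatory agents remains open.

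## Appendix

### A. Proof of Lemma 1

Put $\tau_0=s$. If all gaps $\tau_{i+1}-\tau_i$ are below one, the claim follows from $\delta=c\zeta(s)$.

Otherwise, let $t$ be the right endpoint of the last gap of length at least one. Replace each $\tau_i$ by $\min\{\tau_i,t\}$. This preserves the hypothesis and changes the integral by $O(1)$. Now $\tau_{m+1}=t$, and there is no jump in $(t-1,t)$. Observability gives
$$\|\zeta(t^-)\|=O(Ke^{-\gamma t}). \tag{15}$$

Write the real poles above $-\gamma$ as $-a_1,\dots,-a_m$, with $a_1\le\dots\le a_m$. The real solutions of
$$\partial\prod_{i=1}^m(\partial-a_i)\psi=0$$
form a space of dimension $m+1$. Choose a nonzero solution that vanishes at $\tau_1,\dots,\tau_m$, with multiplicity. By controllability, $\psi(r)=\ell e^{-Fr}b$ for a unique $\ell$. The quantity $\ell e^{-Fr}\zeta(r)$ is constant on $[s,t)$, because its jumps are multiples of $\psi(\tau_i)=0$. Therefore
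$$\delta\,\ell\zeta_0=\ell e^{-Ft}\zeta(t^-). \tag{16}$$

Set $\psi_m=\psi$ and $\psi_{i-1}=(\partial-a_i)\psi_i$, so that $\psi_0$ is constant. Apply Rolle's theorem successively to $e^{-a_ir}\psi_i(r)$. This gives $i$ zeros of each $\psi_i$, counted with multiplicity, such that the zeros of $\psi_{i-1}$ interlace those of $\psi_i$. If $v_i$ is the largest of these $i$ zeros, then $v_i\ge\tau_i$ and $v_1\le\dots\le v_m\le t$. Also,
$$\psi_i(r)=\int_{v_i}^re^{a_i(r-v)}\psi_{i-1}(v)\,dv.$$
Thus $\psi_0\ne0$, and we normalize $\psi_0=1$. Every pole at the origin is among the $-a_i$. By (5), $\ell\zeta_0$ is therefore a nonzero constant depending only on the agent and $\gamma$.

For $r\ge v_i$, induction gives
$$|\psi_i(r)|\le r^i\exp\Big(\sum_{l=1}^{i-1}a_l^+(\tau_{l+1}-\tau_l)+a_i^+(r-\tau_i)\Big).$$
The induction step uses, for $\tau_i\le v\le r$,
$$a_{i-1}^+(v-\tau_{i-1})+a_i(r-v)\le a_{i-1}^+(\tau_i-\tau_{i-1})+a_i^+(r-\tau_i).$$
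At $r=t$, every exponent is at most
$$\sum_{l=1}^ma_l^+(\tau_{l+1}-\tau_l)=\int_0^\gamma\big(t-\tau_{d_{\mathbb R}(a)}\big)\,da, \tag{17}$$
since $a_l\ge a$ exactly when $l\ge d_{\mathbb R}(a)$.

The values $\psi_0(t),\dots,\psi_m(t)$ determine the solution $\psi(t+\cdot)$, and hence $\ell e^{-Ft}$, through a fixed linear map. So $\|\ell e^{-Ft}\|=O(\max_i|\psi_i(t)|)$. Combining this with (15)–(17) proves the lemma. ∎

### B. Proof of Lemma 2

Put $\epsilon=Ke^{-a_*n_1-(\gamma-a_*)n_2}$. If $n_2\le n_1+1$, then $y^*$ lies within $O(\epsilon)$ of $y(n_1)$, which is the same for all the continuations.

Otherwise $t_2-t_1\ge1$, and observability gives $\|\zeta(t_2^-)\|=O(Ke^{-\gamma n_2})$. Let $\Delta$ be the jump at $t_1$, possibly zero. Choose $\ell$ with $\ell F=\lambda\ell$ and $\ell b=1$. Since $\ell\zeta_0=0$, the number $w=e^{-\lambda s}\ell\zeta(s)$ does not depend on $y^*$. We have
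$$we^{\lambda t_1}+\Delta=e^{-\lambda(t_2-t_1)}\ell\zeta(t_2^-)=O(\epsilon). \tag{18}$$

If $w\neq0$, let $\tau$ be a time nearest to $t_1$ at which $we^{\lambda\tau}$ is real. If $w=0$, take $\tau=n_1$. There are $O(1)$ possible values of $\tau$. Put $\Delta_\tau=-we^{\lambda\tau}$.

Since $\Delta$ is real and $|\sin v|\ge2|v|/\pi$ for $|v|\le\pi/2$, the imaginary part of (18) gives $|\Delta_\tau|\,|t_1-\tau|=O(\epsilon)$. Then (18) also gives $\Delta-\Delta_\tau=O(\epsilon)$.

Choose $\ell_0$ in the left generalized null space of $F$ with $\ell_0\zeta_0=1$. Both $\ell_0e^{-Ft}$ and $\psi(t)=\ell_0e^{-Ft}b$ are polynomials in $t$ of degree at most $n$. By (4),
$$\begin{aligned}y^*&=\ell_0e^{-Fs}\xi(s)+\Delta\psi(t_1)-\ell_0e^{-Ft_2}\zeta(t_2^-)\\&=\ell_0e^{-Fs}\xi(s)+\Delta_\tau\psi(\tau)+O(n_2^{\,n}\epsilon).\end{aligned}$$
Thus $y^*$ lies in one of $O(1)$ intervals of length $O(n_2^{\,n}\epsilon)$. ∎

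### C. Proof of Lemma 3

*Step 1: a square system.* By controllability, the complex functions $\ell\phi$ have a basis of $d(\gamma)$ functions $t^\rho e^{\mu t}$. Here $-\mu$ is an eigenvalue of $F$ with real part above $-\gamma$, and $\rho$ is less than its multiplicity. If $d(\gamma)<\sigma p$, add the function $e^{\gamma t}$. We obtain $q=\sigma p$ functions $\psi_1,\dots,\psi_q$.

Temporarily label the times in (6) as $\mathbf t=(t_1,\dots,t_p)$. By (5), it suffices to solve
$$\sum_{i,l}\alpha_{il}\psi_v^{(l)}(t_i)=g_v,\qquad v=1,\dots,q, \tag{19}$$
where $g_v=\kappa\chi(-\partial)\psi_v$ for the original functions and $g_v=0$ for the added one. Exactly one $g_v$ is nonzero, namely that of the highest power $t^\rho$ with $\mu=0$. The system is invariant under conjugation, so a unique solution is real.

Let $a_1\le\dots\le a_{q-1}$ be the values $\operatorname{Re}\mu$ of the other functions. List each $t_i$ exactly $\sigma$ times, as $s_1\le\dots\le s_q$. Let $D(\mathbf t)$ be the determinant of (19), and put
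$$E(\mathbf t)=\sum_{a_v<0}a_vs_v+\sum_{a_v\ge0}a_vs_{v+1}.$$
By the rearrangement inequality, $D$ and its gradient are bounded by $t_p^{O(1)}e^{E(\mathbf t)}$. We next choose times at which $|D|$ is at least a constant times $e^E$.

*Step 2: a dominant term survives.* The Laplace expansion of $D$ is a signed sum over ordered partitions of the $\psi_v$ into blocks of size $\sigma$. Each term is the product of the blocks' Wronskians, evaluated at $t_1,\dots,t_p$. For $\sigma=2$, these Wronskians are
$$\big((\mu'-\mu)t^{\rho+\rho'}+(\rho'-\rho)t^{\rho+\rho'-1}\big)e^{(\mu+\mu')t}\not\equiv0 .$$

Sort the functions lexicographically by $(\operatorname{Re}\mu,\operatorname{Im}\mu,\rho)$ and cut the list into consecutive blocks. The exponential factor of this sorted partition has modulus $e^{E(\mathbf t)}$.

Lexicographic order respects addition. Comparing block sums, starting from the first block, shows that any partition with the same exponential factor has the same exponents $\mu$ in every block. All such terms therefore have the same total polynomial degree. The same comparison for the full triples shows that no other such partition has the leading monomial of the sorted one.

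This monomial thus has a nonzero coefficient in $D$. Translating the arguments by $\mathbf t$ multiplies the modulus of that coefficient by $e^{E(\mathbf t)}$.

*Step 3: choice of the times.* Let $\mathcal W$ be the span of the Wronskians. It is a finite-dimensional, translation-invariant space of exponential polynomials. Hence there is a $Z$ such that its nonzero members have at most $Z$ zeros in $[0,1]$. If the slow poles are real, Rolle's theorem gives such a bound on all of $\mathbb R$.

Choose a finite set $\mathcal H$ of more than $pZ$ points in $[0,1]$, or in $\mathbb R$ if the slow poles are real. If $\sigma=1$, choose it in $h\mathbb Z$, as the condition on $h$ permits. By compactness of the unit sphere of $\mathcal W$, there is $\varrho>0$ such that every $f\in\mathcal W$ satisfies
$$|f|\ge\varrho\max_{\mathcal H}|f|\quad\text{at all but at most $Z$ points of }\mathcal H. \tag{20}$$

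Let $T_k^0=L\theta^k$, rounded to the grid if $\sigma=1$, and put
$$G_k(o_k,\dots,o_{k+p-1})=D(T_k^0+o_k,\dots,T_{k+p-1}^0+o_{k+p-1}).$$
The maximum modulus on $\mathcal H^p$ is a norm on $\mathcal W^{\otimes p}$. By Step 2 and equivalence of norms, $\max_{\mathcal H^p}|G_k|$ is at least a positive constant times $e^{E(T_k^0,\dots,T_{k+p-1}^0)}$.

Choose $o_0,o_1,\dots\in\mathcal H$ in turn. The variable $o_i$ occurs in at most $p$ of the functions $G_k$. In each of them, maximize $|G_k|$ over the variables not yet chosen, and freeze those after $o_i$ at their maximizing values. What remains is a member of $\mathcal W$ in the variable $o_i$.

By (20) and $|\mathcal H|>pZ$, some choice of $o_i$ retains at least the fraction $\varrho$ of each of these maxima. Each $G_k$ undergoes $p$ such choices. With $T_k=T_k^0+o_k$, we conclude that
$$|D(T_k,\dots,T_{k+p-1})|\ge c_1e^{E(T_k,\dots,T_{k+p-1})},$$
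where $c_1>0$ is independent of $k$ and $L$. By the gradient bound, the inequality persists with $c_1/2$ when each time $T_i$ moves by at most $e^{-\beta T_i}$, provided $L$ is large.

*Step 4: Cramer's rule.* Consider the unknown in column $e$, whose time is $s_e$. Its numerator is a constant times the minor that omits this column and the row with $g_v\ne0$. By the rearrangement inequality, the modulus of this minor is at most
$$t_p^{O(1)}\exp\Big(\sum_{v<e}a_vs_v+\sum_{v\ge e}a_vs_{v+1}\Big).$$
After subtracting $E(\mathbf t)$, the exponent is at most
$$-\sum_{v<e}a_v^+(s_{v+1}-s_v)=-\int_0^\gamma\big(s_e-s_{d(a)}\big)^+da\le-\gamma s_e+\int_0^\gamma s_{d(a)}\,da.$$
In the original labels, $s_e=T_i+O(1)$ for the unknown $\alpha_{il}$, and
$$s_{d(a)}=\theta^{\lceil d(a)/\sigma\rceil}T_{k-1}+O(1).$$
This gives (7). Smoothness follows because $D$ does not vanish. ∎
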